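# A Short Proof of the Robustness of the Total Bregman t-Center

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *t*-center of a finite population minimizes the sum of the total Bregman divergences (TBD) to its members. The main theorem of Vemuri, Liu, Amari, and Nielsen says that an outlier has bounded influence on this center. In this paper, we prove it by adding two inequalities between slopes. The proof needs no formula for the center, no Taylor expansion, and no inversion of a Hessian. For a TBD defined by a fixed inner product, it bounds the displacement caused by a small outlier weight, uniformly in the outlier. It assumes a quadratic growth condition on the generator at the center, which is weaker than the invertible Hessian used in the original proof. At an interior center in finite dimensions, we show that this condition is also necessary. Additionally, we give conditions for the center to exist, and an example in which it does not.

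**Index Terms**

Bregman divergence; convexity; influence function; robustness; *t*-center

## I. INTRODUCTION

A representative of a population is of little use if one corrupted sample can move it arbitrarily far. Vemuri *et al.* [1] addressed this problem with the TBD and its $\ell_1$-norm center, the *t*-center. Their Theorem III.1 states that this center exists and is unique, and its proof gives a closed form. Their main result, Theorem III.2, states that the center is robust: an outlier $y$ of small weight $\varepsilon$ moves it by about $\varepsilon z(y)$, where the influence function $z$ is bounded.

The proof in [1] writes the stationarity equation of the perturbed center, expands it in $\varepsilon$, solves for $z(y)$ by inverting a Hessian, and bounds the result. It takes for granted that the perturbed center depends differentiably on $\varepsilon$. The theorem is taken up again in [2], [3], and Hua *et al.* [4] apply the same calculation to positive definite matrices. The closest work to ours is that of Nock *et al.* [5, Lemma 4]. They allow non-infinitesimal $\varepsilon$ and a larger class of divergences, under an assumption which for the TBD is a positive lower bound on the Hessian.

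In this work, we never solve for the perturbed center. We move away from the original center along a ray. At distance $t$, the population term of the objective has slope at least a constant times $t$. The outlier term has slope at least a negative constant that does not depend on the outlier. The objective therefore increases beyond a distance of order $\varepsilon$, and the new center cannot lie there.

The general ideas are not ours. Locating the minimizer of a convex function along rays is the device of Hjort and Pollard [6, Lemma 2]. Balancing quadratic growth against a Lipschitz perturbation is standard in optimization [7, Sec. 4.4] and learning theory [8]. The bounded weighted gradient of the outlier is the observation of [1]. Our contribution is to show that these ideas give the robustness theorem directly, with a weaker hypothesis and a sharp constant. No result of [1]–[8] is used in the proofs.

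The two theorems of [1] are worded without hypotheses, and both need some. We prove them under assumptions no stronger than those the original proofs use, and we give counterexamples to the unrestricted wordings.

Section II fixes the notation. Section III contains the short proof and compares it with the earlier arguments. Section IV examines the hypotheses and is not needed for that proof. Section V concludes.

## II. TOTAL BREGMAN DIVERGENCE

### A. Definition

Let $X$ be a convex subset of a real Hilbert space, such as $\mathbb{R}^d$ or a space of matrices with the Frobenius inner product. Let $f:X\to\mathbb{R}$ be strictly convex and differentiable.

*Definition II.1 ([1]):* The Bregman divergence and the TBD generated by $f$ are

$$d_f(x,y)=f(x)-f(y)-\langle \nabla f(y),x-y\rangle,\qquad \delta(x,y)=w(y)\,d_f(x,y), \tag{1}$$

where $w(y)=(1+\|\nabla f(y)\|^2)^{-1/2}$.

Gradients of $\delta$ are taken in the first argument. The function $\delta(\cdot,y)$ is convex, and

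$$\nabla\delta(x,y)=w(y)\big(\nabla f(x)-\nabla f(y)\big). \tag{2}$$

### B. Facts About Convex Functions

We use three elementary properties of a differentiable convex function $\varphi$ on a convex set.

- **(a)** It lies above its tangents, strictly so away from the point of contact if it is strictly convex. Being the supremum of its tangents, it is lower semicontinuous.
- **(b)** Its slope along any line is nondecreasing.
- **(c)** A point $x$ minimizes $\varphi$ if and only if $\langle\nabla\varphi(x),x'-x\rangle\ge0$ for all $x'$ in the set. At an interior point, this means $\nabla\varphi(x)=0$.

## III. t-CENTER

### A. Definition and Closed Form

For a population $E=\{x_1,\dots,x_n\}\subset X$, put

$$F(x)=\frac1n\sum_{i=1}^n\delta(x,x_i),\qquad W=\frac1n\sum_{i=1}^n w(x_i),\qquad \eta=\frac1{nW}\sum_{i=1}^n w(x_i)\nabla f(x_i).$$

A *t*-center of $E$ is a minimizer of $F$ on $X$. By (1),

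$$F(x)=W\big(f(x)-\langle\eta,x\rangle\big)+\text{const}. \tag{3}$$

The following fact is known (see [1], [5], [9]), and we include it for completeness.

*Theorem III.1:* There is at most one *t*-center. If $\nabla f(x^*)=\eta$, then $x^*$ is the *t*-center. Conversely, a *t*-center interior to $X$ satisfies this equation.

*Proof:* By (3), $F$ is strictly convex and $\nabla F=W(\nabla f-\eta)$. Apply (c). ∎

The proof in [1] takes the equation $\nabla f(x^*)=\eta$ to be solvable. Existence without that assumption is treated in Section IV-A.

### B. Robustness

Adding an outlier $y\in X$ with weight $\varepsilon\in(0,1)$ changes the objective to

$$F_\varepsilon(x)=(1-\varepsilon)F(x)+\varepsilon\,\delta(x,y).$$

This function is strictly convex. We write $\tilde x$ for its minimizer, when there is one.

*Theorem III.2:* Let $x^*$ be the *t*-center of $E$, and let $L=\sqrt{1+\|\nabla f(x^*)\|^2}$. Suppose that, for some $\lambda>0$ and $0<r\le\infty$,

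$$\langle\nabla f(x)-\nabla f(x^*),\,x-x^*\rangle\ge\lambda\|x-x^*\|^2\quad\text{for all }x\in X\text{ with }\|x-x^*\|\le r. \tag{4}$$

Let $\varepsilon$ be small enough that

$$\rho:=\frac{\varepsilon L}{(1-\varepsilon)W\lambda}<r.$$

Then, for every outlier $y\in X$, any minimizer $\tilde x$ of $F_\varepsilon$ satisfies $\|\tilde x-x^*\|\le\rho$.

*Proof:* Take $x=x^*+h\in X$ with $\rho<\|h\|\le r$. For the population, (3), (c), and (4) give

$$\langle\nabla F(x),h\rangle=\langle\nabla F(x^*),h\rangle+W\langle\nabla f(x)-\nabla f(x^*),h\rangle\ \ge\ W\lambda\|h\|^2. \tag{5}$$

For the outlier, (b) and (2) give

$$\langle\nabla\delta(x,y),h\rangle\ \ge\ \langle\nabla\delta(x^*,y),h\rangle\ \ge\ -\frac{\|\nabla f(x^*)\|+\|\nabla f(y)\|}{\sqrt{1+\|\nabla f(y)\|^2}}\,\|h\|\ \ge\ -L\|h\|, \tag{6}$$

where the last step is the Cauchy–Schwarz inequality $a+b\le\sqrt{a^2+1}\sqrt{1+b^2}$. Adding (5) and (6) with weights $1-\varepsilon$ and $\varepsilon$ yields

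$$\langle\nabla F_\varepsilon(x),h\rangle\ \ge\ (1-\varepsilon)W\lambda\,\|h\|\,(\|h\|-\rho)\ >\ 0.$$

Thus, along every ray from $x^*$, the slope of $F_\varepsilon$ is positive at distances in $(\rho,r]$, and by (b) at all larger distances. So $F_\varepsilon$ is strictly increasing beyond distance $\rho$ and has no minimizer there. ∎

Inequality (6) has a geometric meaning. The number $\delta(x,y)$ is the distance from the point $(x,f(x))$ to the tangent hyperplane at $y$. A distance to a hyperplane changes no faster than the point moves, wherever the hyperplane lies. When $x$ leaves $x^*$ at unit speed, the point $(x,f(x))$ starts with speed at most $L$.

Since (6) survives averaging over $y$, the same bound holds for any finite set of outliers of total weight $\varepsilon$.

### C. Recovering the Original Statement

The proof in [1] assumes that $f$ has a Hessian $H$ at $x^*$ and that $G=WH$ is invertible. Since $f$ is convex, $H$ is then positive definite. Hence (4) holds for each $\lambda<1/\|H^{-1}\|$, with a suitably small $r$. Letting $\varepsilon\to0$ and then $\lambda\uparrow1/\|H^{-1}\|$ in Theorem III.2, we get

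$$\limsup_{\varepsilon\to0}\ \sup_{y}\frac{\|\tilde x-x^*\|}{\varepsilon}\ \le\ \|G^{-1}\|\,L\ \le\ \|G^{-1}\|\big(1+\|\nabla f(x^*)\|\big). \tag{7}$$

The right-hand side is the bound in [1, eq. (16)], so the robustness theorem is proved.

If the Hessian is at least $\lambda I$ throughout $X$, then (4) holds with $r=\infty$. We obtain $\|\tilde x-x^*\|/\varepsilon\le L/(\tau W\lambda)$ for all $\varepsilon<1-\tau$, where $0<\tau<1$. This is the stronger form of robustness defined in [5], for the TBD.

The formula for the influence function is not needed for robustness, but it now follows quickly. So does the expansion in $\varepsilon$ that [1] assumes.

*Corollary III.3:* Suppose that the *t*-center $x^*$ is interior to $X$, and that $\nabla f$ is Fréchet differentiable at $x^*$ with boundedly invertible derivative $H$. Then $\tilde x$ exists for all $\varepsilon$ below a threshold independent of $y$. Moreover, uniformly in $y$,

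$$\tilde x=x^*+\varepsilon z(y)+o(\varepsilon),\qquad z(y)=w(y)\,G^{-1}\big(\nabla f(y)-\nabla f(x^*)\big).$$

*Proof:* For small $\varepsilon$, the closed ball of radius $\rho$ about $x^*$ lies in the interior of $X$. A lower semicontinuous convex function attains its minimum on a closed ball of a Hilbert space. The minimum of $F_\varepsilon$ on this ball is global, because $F_\varepsilon$ increases along rays outside it. So $\tilde x$ exists, and $\tilde x-x^*=O(\varepsilon)$ uniformly in $y$. The equations $\nabla F(x^*)=0$ and $\nabla F_\varepsilon(\tilde x)=0$ combine to give

$$\big((1-\varepsilon)W+\varepsilon w(y)\big)\big(\nabla f(\tilde x)-\nabla f(x^*)\big)=\varepsilon\,w(y)\big(\nabla f(y)-\nabla f(x^*)\big). \tag{8}$$

The left-hand side is $G(\tilde x-x^*)+o(\varepsilon)$, uniformly in $y$. ∎

The constant $\|G^{-1}\|L$ in (7) is attained. Take $f(x)=x^2/2$ on $\mathbb{R}$, $E=\{a\}$ with $a>0$, and $y=-1/a$. Then $G=W$ and $|z(y)|=\sqrt{1+a^2}/W$.

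### D. Comparison With Earlier Proofs

An argument based on stationarity, as in [1], [4], or on the closed form, as given in [5, Lemma 1], has four steps when written in full.

1. Obtain an equation such as (8) for the perturbed center.
2. Justify linearizing it. This takes a separate continuity argument, the implicit function theorem, or a Hessian bound valid away from $x^*$.
3. Invert $\nabla f$ or its linearization.
4. Bound the weighted gradient of the outlier.

The proof of Theorem III.2 keeps only step 4, and replaces the others by the one-line inequality (5) and the monotonicity of slopes. It uses only first derivatives. It also applies unchanged to centers on the boundary of $X$, where (8) may fail.

## IV. THE ROLE OF THE HYPOTHESES

### A. Existence

A *t*-center need not exist. The following is a variant of the examples in [10, Sec. 26]. Let $f(u,v)=u^2/v+v^2$ on the half-plane $v>0$. Its Hessian has positive diagonal entries and determinant $4/v$, so $f$ is strictly convex. For $E=\{(2,1),(-2,1)\}$, the gradients are $(\pm4,-2)$, and so $\eta=(0,-2)$. By (3), a *t*-center would minimize $u^2/v+v^2+2v$. This function is positive and has infimum zero.

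The usual assumptions on a generator exclude this behavior.

*Proposition IV.1:* Let $X\subset\mathbb{R}^d$. Suppose that $X$ is closed, or that $X$ is open and $\|\nabla f(x)\|\to\infty$ whenever $x$ tends to a boundary point. Then every finite sum $\Phi=\sum_i\alpha_i\delta(\cdot,x_i)$ with $\alpha_i>0$ has a minimizer. In particular, $x^*$ and $\tilde x$ exist.

*Proof:* Put $a=x_1$ and $K=\{x\in X:\langle\nabla\Phi(x),x-a\rangle\le0\}$. By (c), the minimum of $\Phi$ on any segment from $a$ is attained in $K$. By lower semicontinuity, it suffices to show that the closure of $K$ is a compact subset of $X$.

Fix $s>0$. In the open case, take $s$ so small that the closed ball of radius $s$ about $a$ lies in $X$. The set $S=\{x\in X:\|x-a\|=s\}$ is compact, so by (a), $\delta(\cdot,a)\ge m$ on $S$ for some $m>0$. Convexity gives $\delta(x,a)\ge m\|x-a\|/s$ whenever $\|x-a\|\ge s$. On $K$, (a) gives $\alpha_1\delta(x,a)\le\Phi(x)\le\Phi(a)$. Hence $K$ is bounded, which settles the closed case.

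In the open case, for $x\in K$ and $b\in S$,

$$\Phi(b)\ge\Phi(x)+\langle\nabla\Phi(x),b-x\rangle\ge\langle\nabla\Phi(x),b-a\rangle.$$

Therefore $s\|\nabla\Phi(x)\|\le\max_S\Phi$. As in (3), $\nabla\Phi$ is a positive multiple of $\nabla f$ plus a constant. So $\nabla f$ is bounded on $K$, and $K$ has no limit point on the boundary of $X$. ∎

### B. Necessity of the Growth Condition

Strict convexity alone does not give bounded influence. For $f(x)=x^4$, $E=\{0\}$, and $y=1$, equation (8) shows that $\tilde x$ is of order $\varepsilon^{1/3}$. In fact, (4) is exactly the condition required. The next statement is an analogue of the known link between quadratic growth and stability of minimizers [11].

*Proposition IV.2:* Let $X\subset\mathbb{R}^d$, and let the *t*-center $x^*$ be interior to $X$. Suppose there are $C,\varepsilon_0>0$ such that, for all $y\in X$ and $\varepsilon\le\varepsilon_0$, the minimizer $\tilde x$ exists and $\|\tilde x-x^*\|\le C\varepsilon$. Then (4) holds for some $\lambda,r>0$.

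*Proof:* Fix a closed ball of radius $s$ about $x^*$ in the interior of $X$. For a unit vector $u$, put $y=x^*+su$ and $v=\nabla f(y)-\nabla f(x^*)$. The gradient of a differentiable convex function on an open subset of $\mathbb{R}^d$ is continuous [10, Cor. 25.5.1]. By compactness and strict convexity, there are positive constants $m,M,w_0$, independent of $u$, with

$$\langle v,u\rangle\ge m,\qquad \|v\|\le M,\qquad w(y)\ge w_0.$$

Let $x=x^*+tu$ and $\varepsilon=mt/(2MC)$, with $t>0$ so small that $t\le s$, $C\varepsilon\le s$, and $\varepsilon<\min(\varepsilon_0,1)$. Then $\tilde x$ is interior, so (8) holds. Since $W\le1$ and $w(y)\le1$, it gives $\nabla f(\tilde x)-\nabla f(x^*)=\theta v$ with $\theta\ge\varepsilon w_0$. Expanding the definition of $d_f$, we find

$$\langle\nabla f(x)-\nabla f(x^*),x-x^*\rangle=d_f(x^*,x)+d_f(x,\tilde x)+d_f(\tilde x,x^*)+\theta\langle v,x-\tilde x\rangle.$$

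The first three terms are nonnegative. The last is at least

$$\theta(mt-MC\varepsilon)=\frac{\theta mt}{2}\ge\frac{w_0m^2}{4MC}\,t^2.$$

This is (4). ∎

### C. The Total Kullback–Leibler Divergence

For probability densities, [1] uses a variant of (1), the total Kullback–Leibler divergence (tKL), in which $\|\nabla f(q)\|^2$ is replaced by $\int(1+\log q)^2q$. This norm changes with $q$, so tKL is not an instance of Definition II.1.

Existence, uniqueness, and the closed form still hold for positive densities $q_i$ with positive weights. Let $\omega_i$ be the weights, normalized to sum to one. The function $\prod_i q_i^{\omega_i}$ is integrable by the arithmetic–geometric mean inequality, so $q^*=c\prod_i q_i^{\omega_i}$ is a density for some $c>0$. Then

$$\sum_i\omega_i\,\mathrm{KL}(q,q_i)=\mathrm{KL}(q,q^*)+\log c,$$

and $q^*$ is the unique minimizer.

Bounded influence, however, fails for this variant. The weight of a zero-mean Gaussian depends only on the determinant of its covariance. Take the population with the single covariance $I$, and the outlier $Q=\mathrm{diag}(t,1/t,1)$. Their weights are equal, so the perturbed center has covariance $((1-\varepsilon)I+\varepsilon Q^{-1})^{-1}$. Its derivative at $\varepsilon=0$ is $I-Q^{-1}$, which is unbounded as $t\to\infty$.

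The restriction to a fixed inner product therefore cannot be dropped. Positive definite tensors are still covered by the generator $f(P)=-\log\det P$ with the Frobenius inner product, which satisfies the hypotheses of Corollary III.3 and Proposition IV.1.

## V. CONCLUSION

In this paper, we reduced the robustness of the *t*-center to a comparison of two slopes. Under the growth condition (4), the pull of the population increases linearly with the distance from the center, while the opposing pull of an outlier never exceeds $L$. For a TBD defined by a fixed inner product, this gives the main theorem of [1] with a sharp constant and an explicit range of outlier weights. At interior centers in finite dimensions, no weaker condition on the generator gives such a bound.
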